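# Constant-Factor Optimal Transport from One Scan of the Cost Matrix in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Thorup–Zwick compression approximates every entry of a metric cost matrix within a factor $2k-1$ in $O(kn^{1+1/k})$ space. Graphs of large girth show that any constant factor on every entry needs $n^{1+\Omega(1)}$ space. We ask whether this barrier also applies to the transport plan, when the rows arrive one at a time and a discarded entry can never be read again.

For the 1-Wasserstein cost it does not. In any metric, one scan and $\widetilde O(n/\varepsilon)$ space suffice for a $(5+\varepsilon)$-approximate plan, and $\widetilde O(n^{4/3}/\varepsilon^4)$ space suffices for $3+\varepsilon$. There is no additive error, the marginals are arbitrary, and the guarantee holds after every row. The main step assigns each row a price on arrival, which bounds the harm that forgetting the row can ever cause.

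We also prove two lower bounds. Any factor below 3 needs $n^{2-o(1)}$ space. For every $p>1$, any constant factor for the $p$-Wasserstein cost needs $n^{1+\Omega(1)}$ space.

## 1 Introduction

Optimal transport (OT) asks for the cheapest way to move one distribution onto another in a metric space $(X,d)$. With unit masses it is a matching problem. Given a set $S$ of $n$ servers and a set $R$ of at most $n$ requests, a *matching of $R$* assigns the requests to distinct servers. Its cost is $d(M)=\sum_{(r,s)\in M}d(r,s)$, and OPT denotes the minimum cost. Replacing $d(r,s)$ by $d(r,s)^p$ gives the $p$-Wasserstein cost.

The cost matrix is often too large to store. A recent paper [1] compresses it with the landmarks of Thorup and Zwick [2], keeping $O(n^{3/2})$ distances at distortion 3. It also treats the incremental problem of Seth et al. [3], where requests arrive one at a time. There it obtains a $(15+\varepsilon)$-approximation with $O(n^{3/2})$ space and $\widetilde O(n)$ amortized insertion time. That algorithm preprocesses the distances between servers and reads exact distances again when it promotes a request. We ask how much must be remembered if nothing can be read again.

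In the **row model**, an arriving request reveals its $n$ distances to the servers, and the algorithm has no other access to $d$. Distances are integers between $0$ and $n^{O(1)}$. The input is independent of the algorithm's random choices. Upper bounds count words of $O(\log n)$ bits, and $\widetilde O$ hides powers of $\log n$.

To our knowledge, the best previous method in this model is to keep a streaming spanner [4, 5] and solve OT on it. This gives the ratio $2k-1+\varepsilon$ in $\widetilde O(n^{1+1/k})$ space, and hence $O(\log n/\log\log n)$ in near-linear space. Spanners also underlie recent fast Wasserstein algorithms in general metrics [6]. No method that preserves every entry can do much better. Stretch below 5 needs $\Omega(n^{3/2})$ bits, stretch below 7 needs $\Omega(n^{4/3})$ bits, and any constant stretch needs $n^{1+\Omega(1)}$ bits [2].

Near-linear space is known to suffice with more scans. Becker et al. [7] obtain a relative $(1+\varepsilon)$-approximation, and Assadi et al. [8] an additive approximation, both in polylogarithmically many passes. One-pass algorithms over a distance matrix have been studied for spanning trees and tours [9].

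We make four contributions.

**Contribution 1: Near-Linear Space.** A constant factor is possible with a polylogarithmic number of stored distances per server.

**Theorem 1.** *For $0<\varepsilon\le1$, a randomized algorithm in the row model maintains a representation of size $\widetilde O(n/\varepsilon)$ in $\widetilde O(n/\varepsilon)$ time per request. After every arrival, the representation determines a matching of the requests so far with cost at most $(5+\varepsilon)\mathrm{OPT}$. All these bounds hold with high probability.*

The matching is extracted by one minimum-cost flow computation. This takes polynomial time within the same space, or $(n/\varepsilon)^{1+o(1)}$ time and space.

**Contribution 2: Factor Three.** The factor 3 can be approached with polynomially fewer than $n^{3/2}$ entries.

**Theorem 2.** *For $0<\varepsilon\le 1$, the ratio in Theorem 1 can be reduced to $3+\varepsilon$, using $\widetilde O(n^{4/3}/\varepsilon^4)$ space and polynomial time per request.*

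Both theorems extend to OT with arbitrary polynomially bounded integer masses, with polynomial time per row.

**Contribution 3: A Threshold at Three.** Below 3, almost no compression is possible.

**Theorem 3.** *Fix $1\le\alpha<3$. An algorithm in the row model that outputs an $\alpha$-approximate matching with probability at least $2/3$ needs $n^{2-O(1/\log\log n)}$ bits for infinitely many $n$. This holds even if the servers are known to be equidistant.*

**Contribution 4: Higher Powers.** Among finite powers, only $p=1$ escapes the girth barrier.

**Theorem 4.** *Fix $1<p<\infty$ and $C\ge1$. An algorithm in the row model that, with probability at least $2/3$, outputs a matching whose cost $\sum d(r,s)^p$ is within a factor $C$ of optimal needs $n^{1+\Omega(1/C)}$ bits.*

For $p=1$ and fixed $\varepsilon$, the space bounds compare as follows.

| Ratio | Previous upper bound | This paper |
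|---|---|---|
| below $3$ | $O(n^2)$ | $n^{2-o(1)}$ is necessary |
| $3+\varepsilon$ | $\widetilde O(n^{3/2})$ | $\widetilde O(n^{4/3})$ |
| $5+\varepsilon$ | $\widetilde O(n^{4/3})$ | $\widetilde O(n)$ |

We do not determine the best ratio in near-linear space, which lies between 3 and 5. We also do not know whether the exponent $4/3$ is optimal.

**Techniques:** We preserve the constraints of the dual problem, and only for most rows. The difficulty is that a single row can carry the whole optimal cost, and a request that is cheap now may be displaced later. We therefore give each request a *price*, the amount by which its arrival increases a coarse estimate of OPT. The prices sum to $O(\log n)\mathrm{OPT}$. Whatever arrives later, losing the constraints of any set of rows costs at most a constant times their total price. It thus suffices to protect all but an $O(\varepsilon/\log n)$ fraction of the rows in each price range.

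Several ingredients are classical.

- The coarse estimate uses Baswana–Sen clustering [10].
- The price inequality is the substitutes property of assignment problems, applied as in the theory of convex games [11]. Shortcutting alternating paths is also used in [1, 3].
- The factor 5 combines Thorup–Zwick pivots with an $\varepsilon$-net argument of the kind used to sample linear constraints [12]. The factor 3 uses path buying [13].
- Theorem 3 uses unbalanced Ruzsa–Szemerédi graphs, as do lower bounds for streaming maximum matching [14]. We build ours from lattice points on a sphere, in the manner of Behrend and of [15].

## 2 Pricing the Requests

We regard a set $H$ of stored pairs as an undirected graph with edge lengths $d$. Its shortest-path distance satisfies $d_H\ge d$. We first construct a coarse cost whose rows never change once they have arrived.

**Construction.** Let $S=L_0\supseteq L_1\supseteq\cdots$, where each point of $L_i$ survives into $L_{i+1}$ independently with probability $1/2$. Fix $K=O(\log n)$ so that $L_K=\emptyset$ with high probability.

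Run the following procedure separately for each scale $\rho\in\{0,1,2,4,\dots,n^{O(1)}\}$. A server $s$ may acquire a level-$i$ *center* $u_i(s)\in L_i$, which then never changes. Initially only $u_0(s)=s$ is defined. Servers with the same level-$i$ center form a *cluster*.

When $r$ arrives, let $N=\{s:d(r,s)\le\rho\}$ and set $i=0$.

(i) While some $s^*\in N$ has $u_i(s^*)\in L_{i+1}$, do the following. Store $(r,s^*)$. For each $s\in N$ without a level-$(i+1)$ center, set $u_{i+1}(s)=u_i(s^*)$ and store $(r,s)$. Then increase $i$.

(ii) For each level-$i$ cluster meeting $N$, store one pair $(r,s)$ with $s$ in the intersection. Record a *link* of cost $(4K+1)\rho$ from $r$ to the current members of that cluster.

Every server of $N$ has a center at the current level, so the links cover $N$. Let $G$ be the graph of stored pairs. Define $\tilde d(r,s)$ as the least cost of a link from $r$ that covers $s$.

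**Prices.** For a set $U$ of requests, let $F(U)$ be the minimum cost of a matching of $U$ under $\tilde d$. The price of the $j$th request is the nonnegative integer
$$c(r_j)=F(\{r_1,\dots,r_j\})-F(\{r_1,\dots,r_{j-1}\}).$$
Write $c(U)=\sum_{r\in U}c(r)$ and $\beta=8K+2$.

**Lemma 1.** *With high probability, $d_G\le\tilde d\le\beta d$ on all request–server pairs. Moreover, $G$ and the prices can be maintained in $\widetilde O(n)$ space and $\widetilde O(n)$ time per request.*

*Proof.* Step (i) joins $s$ to $s^*$ by two edges of length at most $\rho$. By induction, $d_G(s,u_i(s))\le2i\rho$. Every member of a linked cluster is therefore within $\rho+4K\rho$ of $r$ in $G$, so $d_G\le\tilde d$. The least scale $\rho\ge d(r,s)$ is at most $2d(r,s)$, which gives $\tilde d\le\beta d$.

Each server acquires at most one center per level and scale. The sets $L_0,\dots,L_i$ determine the level-$i$ centers at all times, and also whether $r$ reaches level $i$. If $r$ meets $D$ distinct centers there, it stops with conditional probability $2^{-D}$. Hence, with high probability, each request creates $O(\log n)$ links per scale. The total size is $\widetilde O(n)$.

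To compute prices, create a node whenever a server joins a cluster. Give this node zero-cost arcs to the server and to the cluster's previous node. A link becomes an arc from $r$ to the cluster's newest node. Join each server to a sink by a zero-cost arc of capacity one. Then $F$ is a minimum-cost flow value in a network of size $\widetilde O(n)$, and $c(r)$ is the cost of a shortest augmenting path from $r$.

No arc enters a newly created node from an older one. Feasible potentials therefore extend to new nodes in order of creation, and one run of Dijkstra's algorithm finds the path. ∎

The next lemma, proved in Appendix A, holds for every set $U$. In particular, $U$ may be chosen after all requests have arrived.

**Lemma 2.** *Let $R$ be the requests so far, and let $U\subseteq R$.*

*(a) We have $F(U)\le c(U)$ and $c(R)\le\beta\,\mathrm{OPT}$.*

*(b) For every matching $M_U$ of $U$, the requests in $R\setminus U$ can be matched to the remaining servers at cost at most $\mathrm{OPT}+d(M_U)$.*

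## 3 Compressed Cost Representation

A real function $f$ on requests and servers is *$H$-Lipschitz* if $|f(r)-f(s)|\le d(r,s)$ for all $(r,s)\in H$. A request $r$ is *$\alpha$-violated* by $f$ if $f(r)-f(s)>\alpha\,d(r,s)$ for some server $s$.

Consider a *block* of at most $m$ requests, where the capacity $m\le n$ is a power of two known in advance. For $0<\delta\le1$, call $H$ an **$(\alpha,\delta)$-guard** for the block if every $H$-Lipschitz function $\alpha$-violates at most $\delta m$ of its requests. We give two ways to maintain a guard as the block fills.

### 3.1 Factor Five

**Lemma 3.** *With high probability, a $(5,\delta)$-guard can be maintained in $\widetilde O(n/\delta)$ space and $\widetilde O(n/\delta)$ time per request.*

**Construction.** Let $J=\log_2m$. For $0\le\ell\le J$, make each request of the block an $\ell$-landmark with probability $2^\ell/m$. Make each server an $\ell$-landmark with probability $2^\ell/n$. All choices are independent.

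The *pivot* $p_\ell(x)$ of a point $x$ is the nearest $\ell$-landmark currently present on the opposite side. The one exception is that $p_J(r)=r$ for each request $r$. Let $w_\ell(x)=d(x,p_\ell(x))$, or $\infty$ if there is no pivot. We store the edge from each point to each of its current pivots.

The *level* of a pair $(r,s)$ is the least $\ell$ such that
$$\max\{w_\ell(r),w_\ell(s)\}\le d(r,s).\tag{1}$$
Level $J$ always satisfies (1), because every request is a $J$-landmark.

Each pair draws an independent uniform priority from $\{1,\dots,m\}$. It is stored as long as its priority is at most $\kappa2^\ell$, where $\ell$ is its current level and $\kappa=\Theta(\delta^{-1}\log^3n)$ is a sufficiently large integer. New requests can only decrease levels, so a discarded pair never qualifies again. An insertion needs one scan of the new row, the pivots and the stored pairs.

**Size of the representation.** Fix a time, and let $E_\ell$ be the set of pairs of level $\ell$. For $\ell\ge1$, such a pair has $d(r,s)<w_{\ell-1}(r)$ or $d(r,s)<w_{\ell-1}(s)$.

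List the points opposite to $x$ in order of distance. The position of the first landmark has a geometric tail. Hence, with high probability, each request lies in $O(n2^{-\ell}\log n)$ pairs of the first kind, and each server lies in $O(m2^{-\ell}\log n)$ pairs of the second kind. Thus
$$|E_\ell|=O(mn2^{-\ell}\log n),$$
which also holds trivially for $\ell=0$.

Given the landmarks, the pairs of $E_\ell$ pass the priority test independently with probability $q_\ell=\min\{1,\kappa2^\ell/m\}$. By a Chernoff bound, $O(\kappa n\log n)$ pairs per level are stored.

**Approximation guarantee.** With high probability, there are $N_\ell=O(2^\ell\log n)$ distinct pivots at level $\ell$. Condition on the landmarks. For any function $f$, define
$$V_\ell(f)=\{(r,s)\in E_\ell:\ f(p_\ell(r))-f(p_\ell(s))>3d(r,s)\}.$$

Represent $(r,s)$ by the vector $(e_{p_\ell(r)}-e_{p_\ell(s)},\,-3d(r,s))\in\mathbb R^{N_\ell+1}$. Then $V_\ell(f)$ is cut out by an open halfspace through the origin. These halfspaces have VC dimension $N_\ell+1$. By the Sauer–Shelah lemma, at most $(n^2+1)^{N_\ell+1}$ sets arise as $f$ varies.

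A fixed set of at least $\tau$ pairs of $E_\ell$ contains no stored pair with probability at most $e^{-q_\ell\tau}$. If $q_\ell=1$, every pair is stored. A union bound therefore shows that, with high probability, every set $V_\ell(f)$ containing no stored pair has size $O(m\log^2n/\kappa)$.

Now let $f$ be Lipschitz on the stored graph. If $(r,s)\in E_\ell$ is stored, then by (1) the walk $p_\ell(r),r,s,p_\ell(s)$ has length at most $3d(r,s)$. So $V_\ell(f)$ contains no stored pair, and
$$\sum_\ell|V_\ell(f)|=O(m\log^3n/\kappa)\le\delta m.$$
Every pair in $E_\ell\setminus V_\ell(f)$ satisfies
$$f(r)-f(s)\le w_\ell(r)+3d(r,s)+w_\ell(s)\le5d(r,s).$$
A union bound over all times completes the proof of Lemma 3. ∎

### 3.2 Factor Three

**Lemma 4.** *For $0<\eta\le1$, a $(3+5\eta,\delta)$-guard can be maintained deterministically, in $\widetilde O(n^{4/3}/(\eta^3\delta))$ space and polynomial time.*

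**Construction.** Keep a spanning forest of the pairs at distance zero. These pairs then cause no violation. Divide the other pairs into $\Lambda=O(\eta^{-1}\log n)$ scales $\rho=(1+\eta)^i$, according to $\rho/(1+\eta)<d(r,s)\le\rho$. Set
$$D=\frac{4n}{\eta},\qquad u=\frac{\delta m}{\Lambda},\qquad t=\left\lceil\frac{2D}{u}+\Big(\frac{n^2}{m}\Big)^{1/3}\right\rceil,\qquad\theta=\frac{ut^2}{4D}.$$

Each scale has its own edge sets $H_1$ and $H_2$. A request and a server are *joined* if $H_1\cup H_2$ has a path of at most three edges between them. Two distinct requests are *peers* if they share a neighbor in $H_1$. When $r$ arrives, process its pairs $(r,s)$ of this scale one at a time.

(i) If $r$ and $s$ are joined, discard the pair.

(ii) Otherwise, if $r$ has fewer than $t$ edges in $H_1$, add the pair to $H_1$.

(iii) Otherwise, add the pair to $H_2$ if at least $\theta$ peers of $r$ are not joined to $s$, and discard it if not.

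**Size of the representation.** We have $|H_1|\le mt$. Each edge of $H_2$ joins at least $\theta$ new pairs, so $|H_2|\le mn/\theta$. Hence each scale stores
$$mt+\frac{mn}{\theta}=O\!\left(\frac{\Lambda}{\eta\delta}\big(n+(mn)^{2/3}\big)\right)$$
edges. Summing over the scales gives the stated bound. All tests can be made by breadth-first search.

**Approximation guarantee.** Let $f$ be Lipschitz on the stored graph. Fix a scale, and let $U$ be the set of requests $r$ having a pair $(r,s)$ of this scale with
$$f(r)-f(s)>(3+\eta)\rho.\tag{2}$$
Since $(3+\eta)(1+\eta)\le3+5\eta$, it suffices to prove $|U|\le u$. Assume $U\ne\emptyset$, and group the requests by the value of $\lfloor f(r)/(\eta\rho)\rfloor$. Let $P$ be the number of unordered pairs of peers in $U$ that lie in the same group.

A pair satisfying (2) is not joined, so it was discarded in step (iii). At that moment $r$ had all its $t$ edges in $H_1$, and fewer than $\theta$ of its peers were not joined to $s$. Every peer $r'$ in the group of $r$ has $f(r')-f(s)>3\rho$, so it is not joined to $s$. Charging each pair of peers to its later member gives $P<\theta|U|$.

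The neighbors of a server in $H_1$ have $f$-values in an interval of length $2\rho$, so they meet at most $4/\eta$ groups. The $t|U|$ edges of $H_1$ incident to $U$ therefore fall into at most $D$ cells, indexed by a server and a group.

Step (i) ensures that $H_1$ has no four-cycle, so two requests share at most one cell. By convexity,
$$P\ge\frac12\left(\frac{t^2|U|^2}{D}-t|U|\right).$$
The two bounds on $P$ give $|U|<D/t+2D\theta/t^2\le u$. ∎

## 4 Incremental Minimum-Cost Matching

We now prove Theorems 1 and 2.

**Algorithm.** Set $\delta=\varepsilon/(48\beta)$. When a request $r$ arrives, update $G$ and compute $c(r)$. If $c(r)=0$, do nothing further.

Otherwise place $r$ in the class $j$ for which $2^j\le c(r)<2^{j+1}$. Each class fills successive blocks of capacities $1,2,4,\dots$, and each block maintains its own $(\alpha,\delta)$-guard. For Theorem 1, use Lemma 3, so that $\alpha=5$. For Theorem 2, use Lemma 4 with $\eta=\varepsilon/10$, so that $\alpha=3+\varepsilon/2$.

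Let $H$ be the union of $G$ and all the guards. The output is a minimum-cost matching under $d_H$, whose value we denote by $\mathrm{OPT}_H$. Its true cost is at most $\mathrm{OPT}_H$.

The blocks depend only on the input and the random choices of Section 2. The guards use fresh randomness, so Lemma 3 applies to each block.

**Approximation guarantee.** By assignment duality,
$$\mathrm{OPT}_H=\sum_{r\in R}x(r)-\sum_{s\in S}y(s)$$
for some $x$ and $y\ge0$ with $x(r)-y(s)\le d_H(r,s)$. Define
$$f(v)=\min_{s\in S}\{y(s)+d_H(v,s)\}.$$
This function is $H$-Lipschitz, and it satisfies $f(r)\ge x(r)$ and $0\le f(s)\le y(s)$. Consequently, every matching $M$ of $R$ satisfies
$$\mathrm{OPT}_H\le\sum_{(r,s)\in M}\big(f(r)-f(s)\big).\tag{3}$$

Let $U$ be the set of requests that are $\alpha$-violated by $f$. Suppose class $j$ has $k$ requests. Its blocks have total capacity less than $2k$, so it contains at most $2\delta k$ requests of $U$. Their total price is at most $4\delta k2^j$, whereas the whole class has price at least $k2^j$. Requests of price zero contribute nothing. Summing over the classes and applying Lemma 2(a), we get
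$$c(U)\le4\delta\,c(R)\le4\delta\beta\,\mathrm{OPT}=\frac{\varepsilon}{12}\mathrm{OPT}.\tag{4}$$

Let $M_U$ be an optimal matching of $U$ under $\tilde d$. By Lemmas 1 and 2(a),
$$d(M_U)\le d_H(M_U)\le\tilde d(M_U)\le c(U).$$
Lemma 2(b) completes $M_U$ by a matching $M'$ of $R\setminus U$ with $d(M')\le\mathrm{OPT}+c(U)$. No request of $M'$ is $\alpha$-violated. Applying (3) to $M_U\cup M'$, and then using (4) and $\alpha\le5$, gives
$$\mathrm{OPT}_H\le d_H(M_U)+\alpha\,d(M')\le\alpha\,\mathrm{OPT}+(\alpha+1)c(U)\le\left(\alpha+\frac\varepsilon2\right)\mathrm{OPT}.$$

**Complexity.** There are $O(\log^2n)$ blocks, and an insertion touches at most one. Lemmas 1, 3 and 4 give the stated space and insertion times.

The output is obtained by decomposing a minimum-cost flow on $H$, with unit supplies at the requests and unit capacities from the servers to a sink. Successive shortest paths need only $O(|H|)$ space. Alternatively, minimum-cost flow with $E$ arcs and polynomially bounded integer data can be solved in $E^{1+o(1)}$ time with high probability [16]. This proves Theorems 1 and 2. ∎

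**General masses.** Let the servers have integer capacities known in advance, and let each of at most $n$ rows arrive with an integer mass. Assume the total mass is at most the total capacity, which is $n^{O(1)}$.

Define the price of a row as the increase in $F$ caused by its entire mass. This is computed on the network of Lemma 1, with the given supplies and capacities. The guards do not involve masses, so they are unchanged. In the analysis, split masses and capacities into unit copies. Lemma 2 applies to the copies, and the price of a row is the sum of the prices of its copies. The derivation of (4) counts rows by their prices, so it is unchanged as well. The same ratios and space bounds follow.

## 5 Lower Bounds

### 5.1 Ratios Below Three

We prove Theorem 3 using the following lemma, whose proof is in Appendix A. Write $[L]=\{1,\dots,L\}$.

**Lemma 5.** *Fix $0<\delta<1$. For $L\ge2$, let $h=L^4$, $A=[L]^h$ and $m=|A|$. There is a set $V\subseteq A$ with $|V|\ge m2^{-O(h)}$, and there are sets $A_v\subseteq A$ with $|A_v|\ge(1-\delta)m$ for $v\in V$, with the following property. If $a,a'\in A_v$, $u\in V$ and $a+u=a'+v$, then $u=v$.*

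**Construction.** Let $\delta=(3-\alpha)/12$ and $q=\lceil4/\delta\rceil$. The servers are $[2L]^h\times[q]$, so $n=q2^hm$. The first $m$ requests are the points of $A$.

Choose $\sigma(a,v)\in[q]$ independently and uniformly for each $(a,v)\in A\times V$. Request $a$ is at distance 1 from the servers $(a+v,\sigma(a,v))$, $v\in V$, and at distance 3 from all other servers. Distinct servers are at distance 2, as are distinct points of $A$. These distances form a metric.

For $v\in V$, let $T_v=(A_v+v)\times[q]$. *Continuation $v$* places one further request on every server outside $T_v$. The rows of these requests do not depend on $\sigma$.

Since $|T_v|\ge m$, there are at most $n$ requests. We can match the new requests at cost 0, those of $A_v$ at cost 1, and the rest at cost at most 3. Hence $\mathrm{OPT}\le(1+2\delta)m$.

**Decoding.** If the output matches $a\in A_v$ to a server $(a+v,i)$, guess that $\sigma(a,v)=i$. Let $g$ be the number of correct guesses. By Lemma 5, at most $g+\delta m$ requests of $A$ are matched into $T_v$ at cost 1.

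Every other request of $A$ accounts for cost at least 3. Either it pays 3, or it takes a server outside $T_v$, and then the request located at that server pays 2. An $\alpha$-approximate output therefore satisfies
$$3m-2(g+\delta m)\le\alpha(1+2\delta)m\le(3-6\delta)m,$$
so $g\ge2\delta m$.

**Counting.** Let $N=m|V|$, and suppose the algorithm uses $b$ bits. Run every continuation from the memory state reached after $A$. This produces a table of guesses with at least $\delta N$ correct entries in expectation. Fix the algorithm's random bits so that this remains true. Then, with probability at least $\delta/2$ over $\sigma$, at least $\delta N/2$ entries are correct.

The table is a function of the memory state. A fixed table has at most $N/q\le\delta N/4$ correct entries in expectation. By Hoeffding's inequality, it has at least $\delta N/2$ with probability at most $e^{-\delta^2N/8}$. Therefore $2^be^{-\delta^2N/8}\ge\delta/2$, and
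$$b=\Omega(N)\ge n^22^{-O(h)}.$$
Since $h=\Theta(\log n/\log\log n)$, Theorem 3 follows. ∎

### 5.2 Higher Powers

When $p>1$, many short moves can carry mass a long way at little cost. A late request can then test a distant entry of the matrix while revealing nothing about it.

**Construction.** Let $g=\lfloor C\rfloor+2$. The standard probabilistic construction gives a graph $\Gamma$ with $N$ vertices, $\Omega(N^{1+1/g})$ edges and girth greater than $g$.

Assign each edge to one of its endpoints, and pair up the edges assigned to each vertex. This gives $\Omega(N^{1+1/g})$ disjoint pairs $\{uv,uv'\}$. Alice holds one bit per pair, which selects one of its two edges. Let $\Gamma'$ consist of the selected edges. The endpoints of an unselected edge are at least $g$ hops apart in $\Gamma'$.

Since $p>1$ and $C<g$, there is a constant integer $L$ with
$$C(L^p+2Lg^p)<gL^p.\tag{5}$$
Give each edge of $\Gamma'$ length $L$. Attach to each vertex a new path of $L$ edges, each of length $g$, and call its far end the *tip* of that vertex. Let $d$ be the shortest-path distance truncated at $gL$. Put a server at each of the $n=N(L+1)$ points.

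Alice inserts one request at every point other than the tips, and sends the memory state to Bob. Bob wants the bit of a pair $\{uv,uv'\}$. He inserts one request at every tip except those of $v$ and $v'$, and a second request at the tip of $u$. He knows these rows, because a tip is at distance $gL$ from every point outside its own path.

**Decoding.** Suppose $uv$ was selected. Shift requests one step down the path of $u$, across $uv$, and up the path of $v$. This gives a matching of cost $L^p+2Lg^p$.

View the output as arcs from request locations to server locations. Every point has in-degree at most one. Every point except the tips of $v$ and $v'$ has an outgoing arc, and the tip of $u$ has two. Hence a maximal trail from the tip of $u$ ends at the tip of $v$ or of $v'$.

An arc between the paths of two vertices that are $k\ge1$ hops apart in $\Gamma'$ costs at least $L^p\min\{k,g\}$. A trail ending at the tip of $v'$ therefore costs at least $gL^p$. By (5), this cannot happen in a $C$-approximate output. So the end of the trail tells Bob the selected edge.

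Recovering an arbitrary one of $B$ bits from a single message, with probability $2/3$, requires a message of $\Omega(B)$ bits [17]. The algorithm thus uses $\Omega(n^{1+1/g})$ bits, which proves Theorem 4. ∎

## A Omitted Proofs

**Proof of Lemma 2.** Let $M$ be a matching of a set $W$ of requests, and let $N$ be a matching of a subset $W'\subseteq W$. For $r\in W\setminus W'$, the component of $r$ in $M\oplus N$ is a path $P_r$ that starts with an edge of $M$. Each later request on this path is entered by an edge of $N$ and left by an edge of $M$. So $P_r$ ends at a server unused by $N$. Different requests $r$ give vertex-disjoint paths.

For (a), let $Y\subseteq Z$ and $r\notin Z$. Take $M$ and $N$ optimal under $\tilde d$ for $Z\cup\{r\}$ and $Y$, respectively. Then $M\oplus P_r$ matches $Z$, and $N\oplus P_r$ matches $Y\cup\{r\}$. Their total cost equals that of $M$ and $N$, so
$$F(Y\cup\{r\})-F(Y)\le F(Z\cup\{r\})-F(Z).$$
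For each $r\in U$, apply this with $Z$ the set of requests preceding $r$ and $Y=U\cap Z$. Summing gives $F(U)\le c(U)$. The prices telescope, so $c(R)=F(R)$, which is at most $\beta\,\mathrm{OPT}$ by Lemma 1.

For (b), take $M$ optimal for $R$ under $d$, and take $N=M_U$. Match each $r\in R\setminus U$ to the last vertex of $P_r$. By the triangle inequality, this costs at most the total length of the paths, which is at most $\mathrm{OPT}+d(M_U)$. ∎

**Proof of Lemma 5.** Let $W=h/\sqrt\delta$. Squared norms in $A$ take at most $hL^2$ values, so at least $m/(hL^2)$ points of $A$ have the same norm. The number of integer vectors of squared norm at most $4W$ is at most
$$e^{4W}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^h\le e^{4W}2^h=2^{O(h)}.$$
A greedy choice therefore gives a set $V$ of at least $m2^{-O(h)}$ vectors of equal norm, with $\|u-v\|^2>4W$ for distinct $u,v\in V$.

Let $o$ be the center of the cube $A$, and set
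$$A_v=\{a\in A:|\langle a-o,v\rangle|\le W\}.$$
For uniform $a\in A$, this inner product has mean zero and variance at most $hL^4=h^2$. Chebyshev's inequality gives $|A_v|\ge(1-\delta)m$.

Finally, suppose $a,a'\in A_v$ and $a+u=a'+v$ with $u\in V$. Since $\|u\|=\|v\|$,
$$\tfrac12\|u-v\|^2=\langle v-u,v\rangle=\langle a-a',v\rangle\le2W.$$
This forces $u=v$. ∎
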